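# On approximating multi-type railway edge capacity and line planning problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Goossens, van Hoesel and Kroon reduced the passenger side of line planning with $T$ nested train types to an edge capacity problem. We determine how well this problem can be approximated when capacity is unlimited and every edge has its own concave, piecewise linear cost. On every network, a compact linear program can be rounded at a loss of a factor $T/2$. Hence two types can be planned exactly in polynomial time, and three types, for which the problem is NP-hard, within a factor $3/2$. For every $T\ge 3$ the linear program has worst-case gap exactly $T/2$ and, under the Unique Games Conjecture, every smaller ratio is NP-hard to achieve. If capacity is bought in whole trains, we obtain the ratio $T/2+1$, with the same lower bound. For line planning with an arbitrary line pool, one frequency per type and no limit on the number of carriages, we compute a split into single-type problems whose linear programming bounds add up to at most $T+1$ times the integrated optimum.

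*Keywords:* Approximation algorithms; Combinatorial optimisation; Railway transportation

## 1. Introduction

A passenger railway usually runs several types of trains over the same tracks, such as Regional, Interregional and Intercity trains. A long-distance passenger can be seated in any of them, so the capacities of the types depend on each other. The traditional remedy is a *system split* (see [15]): the passengers are first divided over the types, and each type is then planned separately. Goossens et al. [7] replaced the split by one integrated model, and reported savings of 15.7% to 21.8% on Dutch instances. The core of their model is the *edge capacity problem* (ECP), which asks for the cheapest capacities on the non-stop connections of all types that together carry the demand. They compared formulations of ECP experimentally.

Two questions underlie that work. How close to the integrated optimum can an efficiently computed split come? And how strong can a tractable relaxation of the integrated problem be?

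For concave edge costs, we show that both answers depend only on the number $T$ of types. The ratio $T/2$ can be achieved on every network, and under the Unique Games Conjecture (UGC) it cannot be improved. Table 1 lists the results. Recent work refers to UGC as a theorem (see, e.g., [20]), but we keep it as an explicit hypothesis. The algorithms, the gap of our relaxation, and NP-hardness for three types do not depend on it.

Table 1. Approximation ratios for $T\ge 2$ types, without upper limits on capacity

| Problem | Ratio achieved | NP-hard under UGC |
|---|---|---|
| ECP, concave costs | $T/2$ | below $T/2$, for $T\ge3$ |
| ECP, whole trains | $T/2+1$ | below $T/2$, for $T\ge3$ |
| Split for line planning, measured by the single-type LP bounds (Section 5) | $T+1$ | below $(T-1)/2$, for $T\ge4$ |

Line planning is surveyed by Schmidt and Schöbel [16]. Its complexity has been studied on trees [18] and without a line pool [10], and approximation algorithms exist for variants with resource constraints [11]. We know of no earlier guarantee specific to ECP. With concave costs ECP is a buy-at-bulk network design problem, and in general graphs such problems admit no constant ratio under a standard complexity assumption [4].

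Our rounding uses the correlated thresholds behind the theorem of Lovász [13] on vertex covers in $T$-partite hypergraphs. For those hypergraphs the factor $T/2$ is known to be tight, both as an integrality gap [1] and under UGC [9]. Tightness need not carry over to hypergraphs that consist of paths. For instance, Daboul et al. [6] obtain the ratio $d/2$ for time–cost tradeoff problems of depth $d$, with a lower bound of $(d+2)/4$. In ECP, the connections available to a displaced passenger do not depend on where that passenger came from, and with pure fixed costs the problem is a minimum cut problem for every $T$. The main work of this paper is to show that differences in the *sizes* of the passenger groups are enough to force the full factor $T/2$.

Section 2 states the model, and Section 3 gives the algorithms for ECP. The lower bounds are proved in Section 4. Section 5 returns to lines.

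## 2. Modelling

### 2.1. Definitions and notation

We use the type graph of [7]. Every station has a type in $\{1,\dots,T\}$, and a train of type $t$ halts at the stations of type at least $t$. An *edge* $e$ of type $t(e)$ is a non-stop connection between two stations of type at least $t(e)$. Its *route* $R(e)$ is a simple path of tracks whose internal stations have type less than $t(e)$. The edges of type 1 are the tracks themselves. Routes are consistent: if both ends of $e'$ lie on $R(e)$, then $R(e')\subseteq R(e)$.

The *children* of an edge $e$ of type $t>1$ are the edges of type $t-1$ whose routes lie in $R(e)$. Under the assumptions of [7], their routes partition $R(e)$ (see [7, Lemma 4.10]). An edge can have many parents, but an edge $g$ and its descendants form a tree $D(g)$. A *chain* of $g$ is a path in $D(g)$ from $g$ to a track. It contains at most one edge of each type.

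Passengers follow prescribed routes and may change trains freely. By the decomposition results of [7, Section 4.1], the demand can be described by one integer $H_g\ge0$ for every edge $g$. These $H_g$ passengers must traverse $R(g)$ using edges of $D(g)$. If $H_g>0$, we call $g$ a *group*. An *assignment* consists of integers $F_{ge}\ge0$, for all groups $g$ and all $e\in D(g)$, such that
$$\sum_{e\in P}F_{ge}=H_g\qquad\text{for every chain }P\text{ of }g.$$
The *load* of $e$ is $\ell_e=\sum_gF_{ge}$. Such sums always range over the groups with $e\in D(g)$. ECP asks for an assignment minimising $\sum_e f_e(\ell_e)$, and we denote the minimum by OPT. We write $a^+=\max\{a,0\}$.

### 2.2. Cost functions

The number $f_e(x)$ is the least cost of offering $x$ seats on $e$, with $f_e(0)=0$. In [7] one function is written for all edges. We let it depend on the edge, as operating costs depend on length and type. All data below are non-negative and rational. We consider two classes.

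*Concave costs.* Edge $e$ has a non-empty list of *modes* $j$, and $f_e(x)=\min_j(K_{ej}+c_{ej}x)$ for $x>0$. Every non-decreasing, concave, piecewise linear cost has this form. The slopes may include the passengers' travel time on $e$.

*Train costs.* Edge $e$ has a non-empty list of *compositions* $j$, each with a price $K_{ej}$ and a positive integer capacity $\lambda_{ej}$. Any number of trains of each composition may be run, and $f_e(x)$ is the least price of trains with total capacity at least $x$.

**Example 2.1.** Take a star with a centre of type 1 and $n$ leaves of type 2. Every pair of leaves is joined by an edge of type 2 with one passenger, and every edge costs 1 if it is used. The split used as a benchmark in [7] keeps all passengers on their highest type, and costs $n(n-1)/2$. Using only the tracks costs $n$. Thus that split has no bounded ratio, even for $T=2$.

The next lemma is essentially [7, Lemma 4.17].

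**Lemma 2.2.** *Let $x_e\ge0$ be integers. Suppose that there are shares $\varphi_{ge}\ge0$ that sum to at least 1 along every chain of every group $g$, and that satisfy $\sum_gH_g\varphi_{ge}\le x_e$ for all $e$. Then an assignment with $\ell_e\le x_e$ for all $e$ can be found in polynomial time.*

**Proof.** Visit the edges by decreasing type. At $e$, seat as many of the arriving passengers as possible, and pass the remaining $y_e$ passengers to all children. Thus $y_e=(H_e+\sum_{e'}y_{e'}-x_e)^+$, where $e'$ ranges over the parents of $e$. We must show that $y_e=0$ on tracks.

Let $\Phi_{ge}$ be the sum of the shares of $g$ on the path from $g$ to $e$, ends included, and put $y^*_e=\sum_gH_g(1-\Phi_{ge})^+$. If $e'$ is the parent of $e$ in $D(g)$, then $(1-\Phi_{ge})^+\ge(1-\Phi_{ge'})^+-\varphi_{ge}$. Hence $y^*_e\ge(H_e+\sum_{e'}y^*_{e'}-x_e)^+$. By induction $y_e\le y_e^*$, and $y^*_e=0$ on tracks. □

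## 3. Algorithms for the edge capacity problem

Both algorithms draw one random number per type, correlated as in Lovász's theorem (see [1,13]).

**Lemma 3.1.** *For $T\ge2$ there are random variables $\xi_1,\dots,\xi_T$, each uniform on $[0,1]$, with $\sum_t\xi_t=T/2$. Each is a function of one uniform variable $\zeta\in[0,1]$, with at most two linear pieces.*

**Proof.** The pair $\zeta,\,1-\zeta$ has sum 1. The triple $\zeta,\ \{\zeta+\frac12\},\ 1-\{2\zeta\}$, where braces denote the fractional part, has sum $3/2$. Use pairs, and one triple if $T$ is odd. □

### 3.1. Concave costs

Let $z_{ej}$ indicate that mode $j$ is used on $e$, and let $u_{gej}$ be the fraction of group $g$ that it carries. The usual disaggregation of network design (see, e.g., [14]) gives the linear program
$$\min\ \sum_e\sum_j\Big(K_{ej}z_{ej}+c_{ej}\sum_gH_gu_{gej}\Big)\tag{1}$$
$$\text{s.t.}\quad\sum_{e\in P}\sum_ju_{gej}\ge1\qquad\text{for all groups }g\text{ and chains }P\text{ of }g,\tag{2}$$
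$$u_{gej}\le z_{ej},\quad u_{gej}\ge0,\quad z_{ej}\ge0\qquad\text{for all }g,e,j.\tag{3}$$
A group has one chain for each track on its route, so the program has polynomial size. Denote its value by LP. An assignment yields a feasible solution of the same cost by selecting the cheapest mode on every loaded edge. Hence $\mathrm{LP}\le\mathrm{OPT}$.

Fix an optimal solution. Put $u_{ge}=\sum_ju_{gej}$, and let $h_e(\theta)$ be the sum of $H_g$ over the groups with $u_{ge}\ge\theta$.

**Lemma 3.2.** *For every edge $e$, the integral $\int_0^\infty f_e(h_e(\theta))\,d\theta$ is at most the contribution of $e$ to (1).*

**Proof.** Number the modes by increasing slope, and put $Z_j=z_{e1}+\dots+z_{ej}$, with $Z_0=0$. Beyond the last $Z_j$ we have $h_e(\theta)=0$, by (3). On $(Z_{j-1},Z_j]$ use the bound $f_e(x)\le K_{ej}+c_{ej}x$. The integral is then at most
$$\sum_jK_{ej}z_{ej}+\sum_gH_g\sum_jc_{ej}a_{gj},$$
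where $a_{gj}$ is the length of $(Z_{j-1},Z_j]\cap(0,u_{ge}]$. The numbers $a_{gj}$ divide $u_{ge}$ into parts of size at most $z_{ej}$, filling the smallest slopes first. Therefore $\sum_jc_{ej}a_{gj}\le\sum_jc_{ej}u_{gej}$. □

**Theorem 3.3.** *For ECP with concave costs and $T\ge2$ types, an assignment of cost at most $(T/2)\,\mathrm{LP}$ can be found in deterministic polynomial time. For $T=2$ it is optimal, and $\mathrm{LP}=\mathrm{OPT}$.*

**Proof.** Put $\theta_t=2\xi_t/T$, so that $\sum_t\theta_t=1$. Call $e$ *eligible* for $g$ if $u_{ge}\ge\theta_{t(e)}$. By (2), every chain of $g$ contains an eligible edge. Assign the whole group to the first eligible edge of each chain. Since $D(g)$ is a tree, every chain contains exactly one of these edges, so this is an assignment.

The load of $e$ is at most $h_e(\theta_{t(e)})$, and $\theta_{t(e)}$ has density $T/2$ on $[0,2/T]$. By Lemma 3.2 the expected cost is at most $(T/2)\,\mathrm{LP}$.

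As $\zeta$ varies, the assignment changes only at $\zeta=1/2$ or when some $\theta_t$ passes some $u_{ge}$. Try one point in each of the resulting open intervals and keep the best assignment. □

### 3.2. Train costs

Now let $z_{ej}$ be the number of trains of composition $j$ on $e$. We minimise $\sum_{e,j}K_{ej}z_{ej}$ subject to (2), (3) and
$$\sum_gH_gu_{gej}\le\lambda_{ej}z_{ej}\qquad\text{for all }e,j.\tag{4}$$
This is again a relaxation, because in an integer solution $u_{gej}>0$ implies $z_{ej}\ge1\ge u_{gej}$.

**Theorem 3.4.** *For ECP with train costs and $T\ge2$ types, a solution of cost at most $(T/2+1)\,\mathrm{OPT}$ can be found in deterministic polynomial time.*

**Proof.** Take an optimal solution of the relaxation and put $\alpha=T/2+1$. Consider an edge $e$, drop its index, and write $\xi=\xi_{t(e)}$. Number the compositions so that $\lambda_1\ge\dots\ge\lambda_J$, and put $\lambda_{J+1}=0$. Define
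$$Y_j=\big(\alpha(z_1+\dots+z_j)-\xi\big)^+,\qquad y_j=Y_j-Y_{j-1},\qquad n_j=\lceil Y_j\rceil-\lceil Y_{j-1}\rceil,$$
with $Y_0=0$. We run $n_j$ trains of composition $j$. For $a\ge0$ the expectation of $\lceil(a-\xi)^+\rceil$ is $a$. So $n_j$ has expectation $\alpha z_j$, and the expected total cost is at most $\alpha\,\mathrm{OPT}$.

Give group $g$ the share $\varphi_g=\sum_ju_{gj}y_j/z_j$, where terms with $z_j=0$ are omitted. By (4) and summation by parts,
$$\sum_gH_g\varphi_g\le\sum_j\lambda_jy_j=\sum_j(\lambda_j-\lambda_{j+1})Y_j\le\sum_j(\lambda_j-\lambda_{j+1})\lceil Y_j\rceil=\sum_j\lambda_jn_j.$$
Thus the shares fit into the trains. Since $0\le y_j\le\alpha z_j$ and $u_{gj}\le z_j$, we also have
$$\alpha\sum_ju_{gj}-\varphi_g=\sum_j\frac{u_{gj}}{z_j}(\alpha z_j-y_j)\le\alpha\sum_jz_j-Y_J\le\xi.$$
Along a chain the shares therefore sum to at least $\alpha-\sum_t\xi_t=1$, and Lemma 2.2 provides the assignment.

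The numbers $n_j$ change only at $\zeta=1/2$ or when $\xi$ passes the fractional part of some $\alpha(z_1+\dots+z_j)$. So we can derandomise as before. □

## 4. Lower bounds for the edge capacity problem

### 4.1. The blocking problem

An instance of the *blocking problem* is a digraph whose node set $N$ is divided into layers $N_1,\dots,N_T$, with $T\ge2$. Every arc goes from some $N_{t+1}$ to $N_t$. Every node $v$ has a weight $w_v\ge0$, and the nodes of $N_1\cup N_T$ have a *rank* $\rho(v)\in\{1,\dots,M\}$.

A path $v_T,\dots,v_1$ through all layers is *critical* if $\rho(v_T)\le\rho(v_1)$. A *blocker* is a set of nodes that meets every critical path. A *fractional blocker* is a non-negative vector on the nodes with sum at least 1 on every critical path. Their minimum weights are denoted by $\beta$ and $\beta^*$, respectively.

This is a layered node version of the triangle-cast multicut problem. Chekuri and Madan [5] relate the approximability of that problem to its flow-cut gap for a fixed number of terminals. Here we need the exact dependence on the number of layers.

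**Example 4.1.** Take a graph on $n$ vertices with a given partition into three independent sets. Use these sets as layers, with unit weights, and direct all edges downwards. Vertices in layer 3 get rank 1, and vertices in layer 1 get rank 2.

Now add auxiliary nodes of weight $n+1$. Subdivide every arc from layer 3 to layer 1 by such a node. Give every original vertex of layer 2 a private auxiliary in-neighbour of rank 2 and a private auxiliary out-neighbour of rank 1. The path through these two auxiliary nodes is not critical.

Every critical path contains both ends of an original edge. Conversely, every original edge lies on a critical path whose third node is auxiliary. Hence $\beta$ is the size of a minimum vertex cover.

### 4.2. From blocking problems to type graphs

Routes must be simple paths, so only digraphs with at most one directed path between any two nodes can be turned into type graphs. We say that such a digraph has *unique paths*. The next lemma enforces this property with a standard algebraic construction (compare [2,19]).

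**Lemma 4.2.** *Fix $T$. Given a blocking instance and $0<\varepsilon<1$, one can construct an instance with unique paths and the same ranks, whose values $\tilde\beta$ and $\tilde\beta^*$ satisfy*
$$(1-\varepsilon)\beta\le\tilde\beta\le\beta,\qquad\tilde\beta^*\le\beta^*.$$
*The time needed is polynomial in the size of the instance and $1/\varepsilon$.*

**Proof.** We may assume that there are $m\ge1$ arcs. Put $\eta=\varepsilon/2$ and $k=\lfloor2T/\eta\rfloor+1$, and choose a prime $\pi$ with $km<\pi\le2km$. Give the arcs $a$ pairwise disjoint sets $X_a\subset\mathbb F_\pi$ of size $k$, and let
$$S_a=\{\,y\,(1,x,\dots,x^{2T-1}) : x\in X_a,\ y\in\mathbb F_\pi\setminus\{0\}\,\}.$$
Replace each node $v$ by copies $(v,\mu)$, $\mu\in\mathbb F_\pi^{2T}$. The copies inherit the layer and rank of $v$ and share its weight equally. For each arc $a=(v,v')$, join $(v,\mu)$ to $(v',\mu+\nu)$ for all $\mu$ and all $\nu\in S_a$. Copying a blocker or a fractional blocker proves the two upper bounds.

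Consider two directed paths with the same ends. Their vectors $\nu$ have the same sum. Within each path the values $x$ are distinct, and fewer than $2T$ values occur in total. Vandermonde vectors are linearly independent, so both paths use the same pairs $(x,y)$. As $x$ determines the original arc, the paths coincide.

Next consider the average over $S_a$ of a non-trivial character of $\mathbb F_\pi^{2T}$. It is the average of $\omega^{yQ(x)}$, where $\omega$ is a primitive $\pi$th root of unity and $Q$ is a non-zero polynomial of degree less than $2T$. If $Q(x)\ne0$, the average over $y$ is $-1/(\pi-1)$. So the modulus of the whole average is at most $(2T-1)/k+1/(\pi-1)<\eta$. By Parseval's identity and the Cauchy–Schwarz inequality, sets $A,B\subseteq\mathbb F_\pi^{2T}$ of densities $d_A,d_B\ge\eta$ satisfy
$$\Pr_{\mu,\ \nu\in S_a}[\mu\in A,\ \mu+\nu\in B]>d_Ad_B-\eta\sqrt{d_Ad_B}\ge0.\tag{5}$$

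Let $\tilde O$ be a blocker of the new instance. Let $O$ consist of the nodes that have more than a fraction $1-2\eta$ of their copies in $\tilde O$. Suppose that a critical path $v_T,\dots,v_1$ avoids $O$. We claim that at least a fraction $\eta$ of the copies of $v_t$ start a path that avoids $\tilde O$ and ends in a copy of $v_1$. This holds for $t=1$. If it holds for $t$, then by (5) less than a fraction $\eta$ of the copies of $v_{t+1}$ have no arc to such a copy of $v_t$. At least a fraction $2\eta$ lie outside $\tilde O$, so the claim holds for $t+1$.

For $t=T$ the claim contradicts the choice of $\tilde O$. Thus $O$ is a blocker, and $\tilde O$ has weight at least $(1-2\eta)\beta$. □

We call costs *capped* if $f_e(x)=w_e\min\{1,x/b_e\}$ for positive integers $b_e$, with $b_e=1$ whenever $t(e)\ge2$. Capped costs are concave costs, with modes $(K,c)=(w_e,0)$ and $(0,w_e/b_e)$. They are also train costs: take one composition with one seat and price $w_e/b_e$, and one with room for the total demand and price $w_e$.

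**Lemma 4.3.** *Given a blocking instance with unique paths and $\varepsilon>0$, one can construct an ECP instance with $T$ types and capped costs such that*
$$\beta\le\mathrm{OPT}\le\beta+\varepsilon,\qquad\mathrm{LP}\le\beta^*+\varepsilon.$$
*The time needed is polynomial in the size of the instance, $M$ and $1/\varepsilon$.*

**Proof.** *The network.* Process the layers upwards. For $v\in N_t$, create two stations of type $t$ and an edge $e_v$ of type $t$ between them. If $t=1$, this edge is a track. Otherwise let $v_1,\dots,v_k$ be the out-neighbours of $v$, where $k\ge0$, and create stations $m_0,\dots,m_k$ of type $t-1$. The route of $e_v$ runs from its first end through
$$m_0,\ R(e_{v_1}),\ m_1,\ R(e_{v_2}),\ \dots,\ R(e_{v_k}),\ m_k$$
to its second end. Consecutive items are joined by new tracks. Each new track is also made an edge of every type up to $t-1$. We call all these edges *connectors*.

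Because paths are unique, every route is simple. Its internal stations have lower type. The children of $e_v$ are the edges $e_{v_i}$ and the new connectors of type $t-1$, and they partition $R(e_v)$.

Every edge created for $v$ has an end that was created for $v$. That station lies on $R(e_{v'})$ only if $v$ is reachable from $v'$, in which case $R(e_v)\subseteq R(e_{v'})$. The two ends of a connector are joined only by copies of the same track. Hence the routes are consistent. The chains of $e_v$ that do not end in a connector correspond to the paths from $v$ to $N_1$.

*Demands and costs.* Put $L=2+\lceil|N|\,w(N)/\varepsilon\rceil$. The groups are the edges $e_v$ with $v\in N_T$, with demand $L^{M-\rho(v)}$. Connectors cost nothing. The edge $e_v$ has $w_e=w_v$, and for $v\in N_1$ it has $b_e=L^{M-\rho(v)}$. Thus a path from a group $g$ to a track $e$ has $H_g\ge b_e$ if it is critical, and $H_g\le b_e/L$ otherwise.

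*The bounds.* Given an assignment, let $O$ consist of the nodes $v$ for which $e=e_v$ has load at least $b_e$. The assignment costs at least $w(O)$. If a critical path avoids $O$ in layers $2,\dots,T$, then these edges carry nobody. The whole group then uses the final track, whose node therefore lies in $O$. So $O$ is a blocker, and $\mathrm{OPT}\ge\beta$.

Conversely, let $O$ be a blocker. On each chain, assign the group to the first edge $e_v$ with $v\in O$, or to the track if there is none. A track $e_v$ with $v\notin O$ is reached only along non-critical paths, and costs at most $w_v|N|/L$. Hence $\mathrm{OPT}\le w(O)+\varepsilon$.

Finally, take a fractional blocker. In the first mode of $e_v$, set $z$ and all $u$ equal to its value at $v$. In the second mode of every track set $z=1$, and set $u=1$ if the track is a connector or the path from the group is not critical. All other variables are zero. This satisfies (2) and (3), and the second modes cost at most $\varepsilon$ in total. □

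**Theorem 4.4.** *ECP with three types and capped costs is NP-hard.*

**Proof.** Subdividing every edge of a graph twice makes it tripartite, and increases the vertex cover number by the number of original edges. So computing $\beta$ in Example 4.1 is NP-hard. Apply Lemmas 4.2 and 4.3 with $\varepsilon=1/(3n)$. Then OPT is within $1/3$ of the integer $\beta$. □

### 4.3. An instance with gap close to $T/2$

Fix integers $M>r\ge2$. A *tuple* is a sequence $p=(p_0<p_1<\dots<p_r)$ in $\{1,\dots,M\}$. We write $p\le q$ for the coordinatewise order. For $1\le s\le r$ we write
$$p\succeq_sp'\quad\text{if}\quad p_{i+s}\ge p'_i\ \text{ for all }0\le i\le r-s.$$

The digraph $\Gamma(r,M)$ has a node $(t,s,p)$ in layer $t$ for every $s\in\{1,\dots,r\}$ and every tuple $p$. We call $s$ the *length* of the node, and write $s(v)$ for the length of $v$. There is an arc from $(t+1,s,p)$ to $(t,s',p')$ whenever $p\succeq_{s'}p'$. The ranks are
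$$\rho(1,s,p)=p_0,\qquad\rho(T,s,p)=p_{r-s}.$$
The entry $p_i$ bounds the ranks that can be reached from a node through further nodes of total length $i$.

**Lemma 4.5.** *The lengths on a critical path sum to at least $r$. Thus $s(v)/r$ is a fractional blocker.*

**Proof.** If a path with nodes $(t,s_t,p^t)$ has $s_1+\dots+s_T<r$, then
$$p^1_0\le p^2_{s_1}\le p^3_{s_1+s_2}\le\dots\le p^T_{s_1+\dots+s_{T-1}}<p^T_{r-s_T}.$$
So the path is not critical. □

We next show that a blocker gains almost nothing by treating different tuples differently. The proof applies Ramsey's theorem to rounded probabilities, a device also used by Alon et al. [3] for lower bounds in private learning.

**Lemma 4.6.** *Let $T\ge3$ and $1\le\alpha<T/2$. There are $r$, $M$ and rational weights $w\ge0$ on $\Gamma(r,M)$ such that $\sum_vw_vs(v)/r=1$ and every blocker has weight at least $\alpha$.*

**Proof.** Choose $r\ge2$ with
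$$\frac{Tr}{2\alpha}>r+3T+T^2\alpha,\tag{6}$$
and put $\delta=1/(2Tr^24^{Tr+1})$. By Ramsey's theorem we can choose $M$ with the following property: for every colouring of the tuples with $(1+1/\delta)^{T(r+1)}$ colours, some set of $Tr+1$ numbers has all its tuples of one colour.

We show that no random blocker $O$ satisfies
$$\Pr[v\in O]\le\alpha\,s(v)/r\qquad\text{for all nodes }v.\tag{7}$$
This suffices. Indeed, the minimax theorem then gives a rational probability vector $\kappa$ on the nodes with $\sum_{v\in O}\kappa_vr/s(v)\ge\alpha$ for every blocker $O$, and we take $w_v=\kappa_vr/s(v)$. So suppose that (7) holds.

*Step 1: reachable ranks.* Define random functions on the tuples by $\Lambda_1(p)=p_0$ and
$$\Lambda_{t+1}(p)=\max\{\Lambda_t(p') : (t,s,p')\notin O,\ p\succeq_sp'\}\qquad(1\le t<T),$$
where an empty maximum is 0. Each $\Lambda_t$ is non-decreasing in $p$. If $(t,s,p)\notin O$ and $\Lambda_t(p)>0$, then some path avoiding $O$ leads from $(t,s,p)$ to a node of layer 1 with rank $\Lambda_t(p)$.

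Let $I_t(p)$ be the largest $i$ with $\Lambda_t(p)\ge p_i$, or $-1$ if there is none. Then $I_1(p)=0$. Since $O$ is a blocker,
$$(T,s,p)\notin O\quad\Longrightarrow\quad I_T(p)\le r-s-1.\tag{8}$$

*Step 2: lowering a tuple costs at most one index.* Let $A_{t,i}(p)$ be the event $\Lambda_t(p)\ge p_i$. Colour each tuple $p$ by the numbers $\lfloor\Pr[A_{t,i}(p)]/\delta\rfloor$ for all $t$ and $i$. Let $X=\{x_0<\dots<x_{Tr}\}$ be a set whose tuples all have the same colour. The set $X$ depends on the distribution of $O$, but not on its outcome. Call an outcome *regular* if
$$I_t(p)\ge I_t(q)-1\qquad\text{for all }t\text{ and all tuples }p\le q\text{ from }X.\tag{9}$$

Fix $t$, tuples $p\le q$ from $X$, and $1\le k\le r$. Consider
$$h=(p_0,\dots,p_{k-1},q_k,\dots,q_r).$$
This is a tuple from $X$, and $p\le h\le q$. Since $h_k=q_k$ and $h_{k-1}=p_{k-1}$, monotonicity gives
$$A_{t,k}(h)\subseteq A_{t,k}(q),\qquad A_{t,k-1}(p)\subseteq A_{t,k-1}(h).$$
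In each inclusion the two probabilities differ by at most $\delta$. Also $A_{t,k}(h)\subseteq A_{t,k-1}(h)$. It follows that
$$\Pr[A_{t,k}(q)\setminus A_{t,k-1}(p)]\le2\delta.$$
If (9) fails, then one of these events occurs. There are at most $Tr4^{Tr+1}$ choices of $(t,k,p,q)$. So the outcome is regular with probability at least $1-1/r$.

*Step 3: unblocked lengths add up.* Put $W(a)=(x_a,\dots,x_{a+r})$ and $p^t=W((T-t)r)$. Let $\sigma_t$ be the largest $s$ with $(t,s,p^t)\notin O$, or 0 if there is none. Consider a regular outcome in which all $\sigma_t\ge1$. We claim that
$$I_t(p^t)\ge i_t:=\min\Big\{r-1,\ \sum_{\tau<t}(\sigma_\tau-1)\Big\}\qquad(1\le t\le T).\tag{10}$$
This holds for $t=1$. Assume it for some $t<T$, and let $q=W((T-t)r-\sigma_t)$. Then $q_{i+\sigma_t}=p^t_i$ for $0\le i\le r-\sigma_t$, so $q\succeq_{\sigma_t}p^t$. Hence
$$\Lambda_{t+1}(q)\ge\Lambda_t(p^t)\ge p^t_{i_t}\ge q_{\min\{r,\,i_t+\sigma_t\}}.$$
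As $p^{t+1}\le q$, regularity gives $I_{t+1}(p^{t+1})\ge\min\{r,i_t+\sigma_t\}-1\ge i_{t+1}$. This proves (10).

By (8) we have $i_T\le r-\sigma_T-1<r-1$. So the minimum defining $i_T$ is attained by the sum, and therefore $\sum_t\sigma_t\le r+T$.

*Step 4: expectations.* By (7) for length 1, we have $\Pr[\sigma_t=0]\le\alpha/r$. Since $\sum_t\sigma_t\le Tr$ in every outcome, Steps 2 and 3 give
$$\mathbb E\sum_t\sigma_t\le r+T+Tr\Big(\frac1r+\frac{T\alpha}r\Big)=r+2T+T^2\alpha.$$
On the other hand, (7) and $\alpha\ge1$ give, for every $t$,
$$\mathbb E\,\sigma_t\ge\sum_{s=1}^r\Pr[(t,s,p^t)\notin O]\ge\sum_{s=1}^r\Big(1-\frac{\alpha s}r\Big)^+\ge\frac r{2\alpha}-1.$$
Together these bounds contradict (6). □

**Theorem 4.7.** *For every $T\ge2$, the supremum of $\mathrm{OPT}/\mathrm{LP}$ over the ECP instances with $T$ types and concave costs is $T/2$.*

**Proof.** Theorem 3.3 gives the upper bound and settles $T=2$. For $T\ge3$, Lemmas 4.5 and 4.6 give a blocking instance with $\beta^*\le1$ and $\beta\ge\alpha$. Lemmas 4.2 and 4.3 turn it into an ECP instance with $\mathrm{LP}\le1+\varepsilon$ and $\mathrm{OPT}\ge(1-\varepsilon)\alpha$. Let $\varepsilon\to0$ and $\alpha\to T/2$. □

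### 4.4. Hardness of approximation

Turning an integrality gap into hardness under UGC is a known method (see [5,12]). We give a direct reduction, because the layers and ranks must be preserved. It starts from the following result of Svensson [17, Theorem 4.2]. Case (a) is stated in the form established in the proof of [17, Lemma 4.3], and in case (b) Svensson even obtains a directed cycle. See also [8].

**Theorem 4.8** (Svensson). *Assume UGC. For every integer $r\ge2$ and every $\varepsilon>0$, it is NP-hard to distinguish the following cases for a digraph $(U,B)$.*

*(a) There is a map $\chi:U\to\mathbb Z_r\cup\{*\}$ that takes each residue on at most $|U|/r$ vertices and the value $*$ on at most $\varepsilon|U|$ vertices, such that $\chi(u')=\chi(u)+1$ for every arc $(u,u')$ with no end of value $*$.*

*(b) Every set of at least $\varepsilon|U|$ vertices contains an arc.*

Let $\Gamma$, with node set $N$, be the weighted instance of Lemma 4.6. Note that $w(N)\le r$. Given $(U,B)$, put $\Omega=U^r$. For $\omega,\omega'\in\Omega$ and $1\le s\le r$, write $\omega\to_s\omega'$ if $(\omega_s,\omega'_s)\in B$ and all other coordinates agree.

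The *product instance* has nodes $(v,\omega)\in N\times\Omega$. Such a node has the layer and rank of $v$, and weight $w_v/|\Omega|$. There is an arc from $(v,\omega)$ to $(v',\omega')$ if $(v,v')$ is an arc of $\Gamma$ and $\omega\to_{s(v)}\omega'$.

**Lemma 4.9.** *The product instance has $\beta\le1+r^2\varepsilon$ in case (a), and $\beta\ge(1-2^{|N|}T\varepsilon)\,\alpha$ in case (b).*

**Proof.** (a) If no coordinate of $\omega$ has value $*$, let $\psi(\omega)\in\{0,\dots,r-1\}$ be the residue of $\sum_{j=1}^rj\chi(\omega_j)$. Then $\psi$ is undefined on at most a fraction $r\varepsilon$ of $\Omega$. Fixing all coordinates but the first shows that it takes each value on at most a fraction $1/r$.

Select $(v,\omega)$ if $\psi(\omega)$ is undefined or $\psi(\omega)+s(v)\ge r$. The selected nodes have weight at most $\sum_vw_v(s(v)/r+r\varepsilon)\le1+r^2\varepsilon$. On a path of unselected nodes, leaving a node increases $\psi$ by the length of that node, without wrapping around modulo $r$. At the last node $\psi+s<r$. So the lengths sum to less than $r$, and by Lemma 4.5 the path is not critical.

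(b) Every subset of $\Omega$ of density at least $\varepsilon$ contains a pair $\omega\to_s\omega'$, for each $s$. Indeed, it has density at least $\varepsilon$ in some copy of $U$ obtained by fixing all coordinates except the $s$th.

Let $O$ be a blocker of the product, and put $O_\omega=\{v:(v,\omega)\in O\}$. Let $S\subseteq N$ be a set that misses a critical path $v_T,\dots,v_1$ of $\Gamma$. Define $\Omega_1=\{\omega:O_\omega=S\}$ and, for $2\le t\le T$,
$$\Omega_t=\{\omega\in\Omega_{t-1} : \omega\to_{s(v_t)}\omega'\text{ for some }\omega'\in\Omega_{t-1}\}.$$
The set $\Omega_{t-1}\setminus\Omega_t$ contains no pair $\omega\to_{s(v_t)}\omega'$, so its density is less than $\varepsilon$. The set $\Omega_T$ is empty, since any of its elements would start a critical path that avoids $O$. Hence $\Omega_1$ has density less than $T\varepsilon$.

Summing over all such $S$ shows that $O_\omega$ is a blocker of $\Gamma$ for all but at most a fraction $2^{|N|}T\varepsilon$ of the $\omega$. The weight of $O$ is the average of $w(O_\omega)$, and the bound follows. □

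**Theorem 4.10.** *Assume UGC, and fix $T\ge3$. It is NP-hard to approximate the optimal value of ECP with $T$ types and capped costs within any constant factor less than $T/2$. In particular, this holds for concave costs and for train costs.*

**Proof.** Choose $\alpha$ strictly between the given factor and $T/2$. Then $\Gamma$, $r$ and $M$ are constants, and the product has polynomial size. Apply Lemmas 4.2 and 4.3 to it. The resulting ECP instance has
$$\mathrm{OPT}\le1+(r^2+1)\varepsilon\ \text{ in case (a)},\qquad\mathrm{OPT}\ge(1-\varepsilon)(1-2^{|N|}T\varepsilon)\,\alpha\ \text{ in case (b)}.$$
For small enough $\varepsilon$ the quotient of these bounds exceeds the given factor. □

The theorem concerns the optimal value. So under UGC and P $\ne$ NP, no relaxation that can be constructed and solved in polynomial time has a smaller worst-case gap than (1)–(3).

## 5. A system split for multi-type line planning

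We now consider the line planning model of [7] with one frequency per type and no limit on the number of carriages. Each line $l$ of a given pool uses a path of edges of its own type. It runs with an integer number $n_l\ge0$ of carriages, at a price of $w_l$ each. A carriage of type $t$ provides $\lambda(t)$ seats per hour on every edge of its line, where $\lambda(t)$ is a positive integer. A line plan is feasible if its seats admit an assignment. We assume that a feasible plan exists, and denote the least cost by $\mathrm{OPT}_L$.

A *split* is a vector of integers $d_e\ge0$ such that the capacities $\lambda(t(e))\,d_e$ admit an assignment. It leaves one single-type problem for each $t$:
$$\min\Big\{\sum_{l\text{ of type }t}w_ln_l\ :\ \sum_{l\text{ uses }e}n_l\ge d_e\ \text{ for all }e\text{ of type }t,\quad n_l\in\mathbb Z_{\ge0}\Big\}.\tag{11}$$
Any feasible solutions of these $T$ problems together form a feasible line plan.

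**Theorem 5.1.** *In this model, for every network and line pool, one can compute in polynomial time a split for which the values of the linear relaxations of (11) sum to at most $(T+1)\,\mathrm{OPT}_L$. Under UGC, for every fixed $T\ge4$, it is NP-hard to achieve this with a constant less than $(T-1)/2$ in place of $T+1$.*

**Proof.** Give each edge one composition, of capacity $\lambda(t(e))$. Minimise $\sum_lw_ln_l$ over real $n_l\ge0$, subject to (2)–(4) with $z_e=\sum_{l\text{ uses }e}n_l$. The minimum is at most $\mathrm{OPT}_L$. Put
$$d_e=\lfloor(T+1)z_e\rfloor,\qquad\varphi_{ge}=u_{ge}d_e/z_e,$$
with $\varphi_{ge}=0$ if $z_e=0$. By (4), these shares fit the capacities $\lambda(t(e))\,d_e$. By (3), they satisfy $\varphi_{ge}\ge(T+1)u_{ge}-1$, so they sum to at least 1 along every chain. By Lemma 2.2, $d$ is a split. The vector $(T+1)n$ is feasible for the relaxations of (11), which proves the first claim.

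For the second claim, take an instance of Theorem 4.10 with $T-1$ types. Raise the type of every station and edge by one, and put a new edge of type 1 beneath every former track. Let $\lambda(1)=1$, and let every other $\lambda(t)$ equal the total demand. The pool has one line for each edge. A former edge $e$ gets price $w_e$, and the new edge beneath a former track $e$ gets price $w_e/b_e$.

The cheapest way to seat $x$ passengers on a former track and the edge beneath it costs $w_e\min\{1,x/b_e\}$. Every other former edge costs $w_e$ if it is used. So $\mathrm{OPT}_L=\mathrm{OPT}$. For this pool the relaxations of (11) have integer optimal solutions, and a split with a smaller constant would therefore approximate OPT within that constant. □

If the track graph is a path, the constraint matrices in (11) have consecutive ones in each column and are totally unimodular. The split then yields a line plan of cost at most $(T+1)\,\mathrm{OPT}_L$.

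## 6. Summary and conclusions

For the edge capacity problem with concave costs, the loss caused by planning $T$ types in polynomial time does not grow with the network. Two types can be planned exactly, three types are NP-hard, and the ratio $T/2$ is always attainable. This ratio is the exact gap of a compact relaxation and, under UGC, the best possible ratio unless P = NP. For whole trains the best ratio lies between $T/2$ and $T/2+1$ under the same assumptions. Its exact value remains open.

The lower bounds are worst-case statements. They use edge-dependent costs, some of them zero, and very large networks with prescribed routes. We have not tested the relaxations on real instances. The algorithms assume that more capacity can always be bought and that changing trains is free. Limits on track utilisation and penalties for changes are natural next steps.
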